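\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}

\begin{document}
\title{The value of signs: an orthogonality argument for intrinsic noise estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random fluctuations that drive a dynamical system are easier to estimate when their signs are available. Pillonetto, Giaretta and Bisiacco quantified this effect for a unit-variance white noise $w$ with autoregressive amplitude. They showed that the signs multiply the optimal linear mean square error by a factor whose range is exactly $(1-\beta^2,1]$, where $\beta=\E|w_k|$. Their proof builds a surrogate state-space model and studies its algebraic Riccati equation. We obtain the whole result directly from the model, by writing the error of an arbitrary linear estimator as a sum of three orthogonal terms. This gives one two-sided inequality, from which both the bounds and their sharpness follow. No filtering theory is needed, and the optimal filter is never computed.
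\end{abstract}
\noindent{\bf Keywords:} intrinsic noise $|$ linear estimation $|$ side information $|$ mean square error

\section*{Introduction}

In many biological and ecological systems the strength of random fluctuations changes with the state. Recovering this dependence is difficult because the fluctuations are seen only through noisy measurements. Moreover, their random signs make them uncorrelated even when their amplitude varies slowly, so a linear estimator learns nothing from neighboring samples.

The Trine algorithm of Pillonetto, Giaretta and Bisiacco \cite{Trine} addresses this by estimating the signs first. Its theoretical support is Proposition~1 of \cite{Trine}, which determines how far exact knowledge of the signs can reduce the mean square error (MSE) in an autoregressive model. The proof given there, the only one known to us, computes the steady-state error by Kalman filtering \cite{AM} and then analyzes the resulting Riccati equation.

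The question belongs to the wider subject of bounding a filtering error without computing it. Upper bounds come from testing a convenient estimator, a device called the benchmark principle in \cite[Section~6.1.3]{MT}. Lower bounds come from the fact that the newest process noise cannot be predicted; see \cite[Theorem~2]{YH} for a version within Kalman theory. Concavity of optimal errors and the revealing of side information are also standard tools, used together in \cite[Proposition~10]{GWSV}.

Here, we apply these familiar ideas directly to the multiplicative noise model. They give a short, self-contained proof of the full proposition, including the strict lower bound and the exact attainment of every value. None of the cited results is used as a step in the proof.

\section*{Intrinsic noise estimation with and without signs}

\paragraph{Stochastic model.}
We use the steady-state model of \cite{Trine}, with time index $k\in\mathbb Z$. It involves three mutually independent processes:
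\begin{itemize}
\item the amplitude fluctuation $g_k$, which has the moments of a stationary first-order autoregression,
$$
\E[g_k]=0,\qquad \E[g_jg_k]=\gamma^2a^{|j-k|};
$$
\item the driving noise $w_k$, made of independent variables with
$$
\E[w_k]=0,\qquad \E[w_k^2]=1,\qquad \E|w_k|=\beta,
$$
so that $0<\beta\le1$;
\item the measurement noise $e_k$, made of uncorrelated zero-mean variables of variance $\sigma^2$.
\end{itemize}
When the signs are unknown, the signal and the output are
$$
z^u_k=(\mu+g_k)w_k,\qquad y^u_k=z^u_k+e_k.
$$
When the signs are known, they are
$$
z_k=(\mu+g_k)|w_k|,\qquad y_k=z_k+e_k.
$$
Both signals have second moment
$$
s:=\mu^2+\gamma^2.
$$
The parameters satisfy $\gamma,\sigma>0$, $\mu\ge0$ and $0\le a<1$. The model in \cite{Trine} is introduced with $a,\mu>0$, but its endpoint case uses $a=\mu=0$, so we admit the boundary values from the start.

\paragraph{Linear estimators.}
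A linear estimator at time $k$ is a constant plus a finite linear combination of outputs with index at most $k$. Let $\MSE_1$ and $\MSE_2$ be the infima of the mean square errors of such estimators for $z^u_k$ and $z_k$, respectively. These are the steady-state errors: they do not depend on $k$, and they are the decreasing limits, as $n\to\infty$, of the optimal errors based on the last $n$ outputs.

The only minimization we carry out is the scalar one
\begin{equation}\label{h}
h(v):=\min_{c\in\mathbb R}\big\{(1-c)^2v+c^2\sigma^2\big\}=\frac{v\sigma^2}{v+\sigma^2},\qquad v\ge0,
\end{equation}
with minimizer $c=v/(v+\sigma^2)$. The function $h$ is strictly increasing. Two random variables are called orthogonal when their product has zero mean.

\section*{Results}

\subsection*{An orthogonal decomposition of the error}

Let $x$ be either $z^u$ or $z$, and let $\MSE$ be the corresponding optimal error. Suppose that $p$ is a square-integrable function of the process $g$ such that
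\begin{equation}\label{orth}
x_k-p\ \text{ is orthogonal to }\ 1,\ \ p\ \ \text{and every } x_j \text{ with } j<k.
\end{equation}
In particular, $\E[(x_k-p)^2]=s-\E[p^2]$.

Every linear estimator has the form $\hat x=c(x_k+e_k)+u$, where $u$ is an affine function of the earlier outputs. Its error is
$$
x_k-\hat x=(1-c)(x_k-p)\;-\;c\,e_k\;+\;\big[(1-c)p-u\big].
$$
The three terms are mutually orthogonal, by \eqref{orth} and because $e$ is white, centered and independent of $(g,w)$. Discarding the third gives
$$
\E[(x_k-\hat x)^2]\ge(1-c)^2\big(s-\E[p^2]\big)+c^2\sigma^2.
$$
On the other hand, let $m=\E[x_k]$. The constant choice $u=(1-c)m$ has error $(1-c)(x_k-m)-ce_k$, whose mean square is $(1-c)^2(s-m^2)+c^2\sigma^2$. Minimizing both expressions over $c$ yields
\begin{equation}\label{sandwich}
h\big(s-\E[p^2]\big)\;\le\;\MSE\;\le\;h\big(s-m^2\big).
\end{equation}

\subsection*{Estimation of $z^u_k$ and $z_k$}

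\paragraph{Unknown signs.}
The factor $w_k$ is centered and independent of $g$ and of the other $w_j$. Hence $m=0$, and \eqref{orth} holds with $p=0$. The two sides of \eqref{sandwich} coincide:
\begin{equation}\label{mse1}
\MSE_1=h(s).
\end{equation}

\paragraph{Known signs.}
Now $m=\beta\mu$. We take the linear prediction available to an observer who is told the previous amplitude:
$$
p=\beta(\mu+ag_{k-1}).
$$
To check \eqref{orth}, let $X$ be $1$, $p$, or $z_j$ with $j<k$. Averaging over the independent variable $w_k$ gives
$$
\E[(z_k-p)X]=\beta\,\E[(g_k-ag_{k-1})X]=0.
$$
The last equality holds because $g_k-ag_{k-1}$ is orthogonal to $1$ and to all $g_j$ with $j<k$; when $X=z_j$, the independent factor $|w_j|$ merely contributes another $\beta$. Thus \eqref{sandwich} becomes
\begin{equation}\label{mse2}
h(L)\le\MSE_2\le h(U),\qquad
L:=s-\beta^2(\mu^2+a^2\gamma^2),\quad U:=s-\beta^2\mu^2.
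\end{equation}

\subsection*{MSE comparison: the range of the ratio}

The benefit of the signs is measured by
$$
r:=\frac{\MSE_2}{\MSE_1}.
$$
The following statement is Proposition~1 of \cite{Trine}, with the attaining parameters made more specific.

\begin{proposition}\label{main}
For all admissible parameters,
$$
1-\beta^2<r\le1.
$$
For any fixed law of $w$, each number in this interval occurs as a value of $r$. The value $1$ occurs at $a=\mu=0$. Each value in $(1-\beta^2,1)$ occurs, with any prescribed $a\in[0,1)$ and $\gamma>0$, for suitable $\mu,\sigma>0$.
\end{proposition}

Two remarks help in reading the statement. First, as computed in \cite{Trine}, the infimum $1-\beta^2$ equals $1-2/\pi$ for Gaussian noise, $1/2$ for Laplace noise and $0$ for symmetric $\pm1$ noise. The last case, $\beta=1$, needs no separate treatment below. Second, since $a$ may be prescribed, the infimum can be approached without letting $a$ tend to $1$.

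\medskip
\noindent{\bf Proof of Proposition \ref{main}:}
Since $a<1$ and $\gamma>0$, we have $(1-\beta^2)s<L\le U\le s$. Dividing \eqref{mse2} by \eqref{mse1} therefore gives
\begin{equation}\label{chain}
1-\beta^2\;<\;\frac Ls\;\le\;\frac{L(s+\sigma^2)}{s(L+\sigma^2)}\;\le\;r\;\le\;\frac{U(s+\sigma^2)}{s(U+\sigma^2)}\;\le\;1.
\end{equation}
If $a=\mu=0$, then $L=s$ and so $r=1$.

Now fix $a$, $\gamma$ and a target $\rho\in(1-\beta^2,1)$. Since $U/s\to1-\beta^2$ as $\mu\to\infty$, we can fix $\mu>0$ with $U/s<\rho$. Let $\sigma$ vary, which leaves $s$, $L$ and $U$ unchanged. The bound just to the left of $r$ in \eqref{chain} tends to $1$ as $\sigma\to0$, because $L>0$. The bound just to its right tends to $U/s$ as $\sigma\to\infty$. Hence $r$ takes values on both sides of $\rho$.

An estimator with fixed coefficients has a mean square error that is nonnegative and affine in $\sigma^2$. The infimum $\MSE_2$ is therefore finite and concave in $\sigma^2\in(0,\infty)$, hence continuous. By \eqref{mse1}, $r$ is continuous too, and so it takes the value $\rho$. \hfill$\square$

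\subsection*{Comparison with the original approach}

The proof in \cite{Trine} constructs surrogate processes with the same moments as $z_k$ and $y_k$, invokes steady-state Kalman theory, and solves the Riccati equation. The upper bound then comes from a sign test on the Riccati polynomial. The lower bound and its sharpness come from a three-parameter rescaling and the limit $a\to1^-$, with the passage from limiting values to attained values left implicit.

Above, the single inequality \eqref{sandwich} evaluates $\MSE_1$, bounds $\MSE_2$ on both sides, and supplies the two limits needed for attainment. What the longer route provides in addition is a closed formula for $\MSE_2$, which the proposition does not require. The Appendix checks our bounds against that formula.

\section*{Conclusions}

The constant $1-\beta^2$ has a direct explanation. Even with the sign and the amplitude known, the part $(\mu+g_k)(|w_k|-\beta)$ of the signal cannot be predicted from other samples, and it carries the fraction $1-\beta^2$ of the second moment. The innovation of $g_k$ adds a further unpredictable part, which makes the bound strict. Finally, multiplying a variance by a factor below one multiplies the error \eqref{h} by at least that factor.

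As in \cite{Trine}, the result concerns linear estimators, exact signs, and an amplitude independent of the driving noise. It does not account for errors in the signs estimated by the first stage of Trine.

\section*{Appendix}

The two observations below are not needed for Proposition~\ref{main}.

\subsection*{The case of no improvement}

The proof in \cite{Trine} also notes that $r=1$ forces $a=\mu=0$. This too can be seen directly. If $\mu>0$, then $U<s$, and $r<1$ by \eqref{mse1} and \eqref{mse2}. If $\mu=0$, the estimator $cy_k$ with $c=s/(s+\sigma^2)<1$ has mean square error $h(s)$, and
$$
\E[(z_k-cy_k)\,y_{k-1}]=(1-c)\beta^2a\gamma^2.
$$
For $a>0$ this is positive, so adding a small positive multiple of $y_{k-1}$ lowers the error, and $r<1$. Consequently, under the strict constraints $a,\mu>0$, the range of $r$ is exactly the open interval $(1-\beta^2,1)$.

\subsection*{Agreement with the Riccati formula}

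Put $\ell^2=(1-a^2)\gamma^2$ and $R=(1-\beta^2)s+\sigma^2$. The formula of \cite{Trine} reads $\MSE_2=h\big(P+(1-\beta^2)s\big)$, where $P$ is the positive solution of
$$
P=\beta^2\ell^2+a^2P\,\frac{R}{P+R}.
$$
The last term lies between $0$ and $a^2P$, so $\beta^2\ell^2\le P\le\beta^2\gamma^2$. Adding $(1-\beta^2)s$ gives
$$
L\le P+(1-\beta^2)s\le U,
$$
which is \eqref{mse2}. Moreover, $P$ is continuous in $\sigma^2$ by the quadratic formula. Proposition~\ref{main} therefore also follows if the closed formula is taken as the definition of $\MSE_2$.

\end{document}
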